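\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Structured random networks approximate arbitrary low dimensional dynamics in the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study recurrent $\tanh$ networks whose connections are independent and have mean zero, so that their only structure is a gain function $g$ that sets the variances. We prove that, in the limit of infinitely many neurons, this structure can produce any low dimensional dynamics. Given a continuous vector field on a compact subset of $(0,\infty)^d$, there is a smooth positive $g$ for which the activity variances of $d$ groups of neurons follow that field, after a transient and a rescaling of time, with an arbitrarily small error in the field. This holds on suitable open sets of initial variances, for as long as the state stays in the compact set. Such networks can therefore have any number of coexisting states, or oscillate forever. The variance operator can be required either to have a single nonzero eigenvalue, or to have spectral radius below $1+\varepsilon$. In particular, the prediction that autocorrelations are confined to the eigenvectors whose eigenvalues have real part above $1$ fails in general, even approximately. The construction uses very many cell types and widely separated gains, and the limit of network size is taken before that of time.
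\end{abstract}

\maketitle

\section{Introduction}

Connections in a neural circuit are usually known only through statistical rules, which depend on the types and positions of the cells. A basic question is which collective behaviors such rules can produce. When a rule fixes the \emph{means} of the connections, the repertoire is known to be rich. Networks with prescribed weights approximate any dynamical system \cite{Funahashi}, and so do low-rank networks with enough populations \cite{Beiran}. Nonzero block means also give coherent oscillations and macroscopic chaos \cite{Kusmierz,Martorell}.

Much less is known when the rule fixes only the \emph{variances}. Aljadeff, Stern and Sharpee \cite{ASS} extended the random network of Sompolinsky, Crisanti and Sommers \cite{SCS} to block structured variances, and Aljadeff, Renfrew, Vegu\'e and Sharpee \cite{ARVS} treated continuous ones. Their description of the spectrum of the connectivity matrix has since been put on a rigorous footing \cite{Alt,Cook}. For the dynamics, they worked with a stationary state and predicted that its autocorrelations lie in the span of a few eigenvectors of the variance matrix. Here we determine which low dimensional dynamics the variances of this model can approximate. The answer is all of them.

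We use the model of \cite{ARVS}. Neuron $i$ has position $z_i=i/N$ and obeys
\begin{equation}
\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j),\qquad J_{ij}=g(z_i,z_j)J^0_{ij},\qquad \phi=\tanh .
\label{eq:net}
\end{equation}
The variables $\sqrt N J^0_{ij}$ are independent, with a fixed law of mean $0$, variance $1$ and finite fourth moment. The initial values $x_i(0)$ are independent centered Gaussians of variance $v(z_i)$, independent of $J$. The functions $g$ and $v$ are continuous and nonnegative. There is no input and no noise.

To write the mean-field equation, call $X(t,s)$ a \emph{kernel} if it is bounded, nonnegative, symmetric, positive semidefinite, continuous on $[0,\infty)^2$ and zero elsewhere. Its supremum is denoted $\|X\|$. Define
\begin{equation}
(\K X)(t,s)=\int_0^\infty\!\!\int_0^\infty e^{-u-u'}X(t-u,s-u')\,du\,du',\qquad
(\F X)(t,s)=\E\,\phi(\xi_t)\phi(\xi_s),
\end{equation}
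where $\xi$ is a centered Gaussian process with covariance $X$. The autocorrelation of a neuron at $z$ then solves
\begin{equation}
\Delta_z(t,s)=v(z)e^{-t-s}+\int_0^1 g^2(z,z')\,(\K\F\Delta_{z'})(t,s)\,dz',\qquad t,s\ge0 .
\label{eq:mf}
\end{equation}
Limits of this kind are well established for related models \cite{BAG,Faugeras,Cabana,Touboul}. Appendix~\ref{app:limit} proves the version we need: Eq.~(\ref{eq:mf}) has a unique solution, and for every interval $I$ and all $t,s\ge 0$,
\begin{equation}
\frac1N\sum_{z_i\in I}x_i(t)x_i(s)\longrightarrow\int_I\Delta_z(t,s)\,dz\quad\text{in probability.}
\label{eq:lln}
\end{equation}

We call $z\mapsto\Delta_z(t,t)$ the \emph{variance profile}. Let $G$ be the integral operator on $L^2[0,1]$ with integral kernel $g^2$, the limit of the matrices $G^{(2)}_N$ of \cite{ARVS}. Divide the network into $d$ equal groups $I_k=((k-1)/d,k/d]$.

\begin{theorem}\label{thm:main}
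Let $\Omega\subset(0,\infty)^d$ be compact, let $V:\Omega\to\R^d$ be continuous, and let $0<\varepsilon<1$. There exist a smooth, strictly positive gain function $g$, numbers $t_0,T,\eta_0>0$ and $0<\ell\le\varepsilon^2T$, and continuous functions $0\le v_p\le\varepsilon$ indexed by $p\in\Omega$, with the following property. For every $p\in\Omega$ and every continuous $v\ge0$ with $\sup|v-v_p|\le\eta_0$, there is a $C^1$ curve $a:[0,\infty)\to(0,\infty)^d$ with $a(0)=p$ such that, with $\Delta$ the solution of Eq.~(\ref{eq:mf}),
\begin{align}
|a'(\theta)-V(a(\theta))|&\le\varepsilon &&\text{whenever }a(\theta)\in\Omega,\label{eq:t1}\\
\Big\|\Delta_{\cdot}(t,t)-\sum_{k=1}^d a_k(\theta)\mathbf 1_{I_k}\Big\|_{L^2}&\le\varepsilon &&\text{for all }\theta\ge0,\ t=t_0+T\theta,\label{eq:t2}\\
\|\Delta_\cdot(t,t+\tau)\|_{L^2}&\le\varepsilon &&\text{for all }t\ge t_0,\ \ell\le\tau\le\ell/\varepsilon.\label{eq:t3}
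\end{align}
Moreover, $g$ can be chosen to satisfy either one of the following conditions.
\begin{itemize}
\item[(A)] $G$ has exactly one nonzero eigenvalue, which is simple and greater than $1$.
\item[(B)] The spectral radius of $G$ is less than $1+\varepsilon$.
\end{itemize}
\end{theorem}

Thus a small perturbation of the silent state selects a point $p$, and the variances then move according to $V$. The bounds do not deteriorate with time, so a region into which $V$ points strictly is never left when $\varepsilon$ is small. By Eq.~(\ref{eq:t3}), individual neurons decorrelate at lags much shorter than the time scale $T$ of this motion.

Under (A), $G$ has the same spectrum as for an unstructured network. The prediction of \cite{ASS,ARVS} is then that the vector of autocorrelations is proportional to the leading eigenvector. We will see that this eigenvector can account for an arbitrarily small fraction of it. Under (B), the whole repertoire appears no further than $\varepsilon$ above the critical value $1$.

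Every coefficient in Eq.~(\ref{eq:mf}) is nonnegative, so it is not evident that one group can lower the variance of another. The mechanism is as follows. Fast fluctuations saturate a neuron and reduce its gain for slow fluctuations, and the leak of downstream neurons then filters the fast part out. This \emph{divides} one variance by another. Sums and quotients are enough to approximate every positive continuous function.

Section~\ref{sec:circuits} builds circuit elements out of cell types. Section~\ref{sec:clock} uses them to generate fluctuations on separated time scales. Section~\ref{sec:derivation} proves Theorem~\ref{thm:main}, and Section~\ref{sec:examples} gives examples.

\section{Circuits built from cell types}\label{sec:circuits}

\subsection{Block structured networks}

Consider $D$ populations with a nonnegative $D\times D$ matrix $M$ and initial variances $v_\mu$. Put $\gamma_m(t)=t^{m-1}e^{-t}/(m-1)!$ for $t\ge0$ and $\gamma_m(t)=0$ for $t<0$. We call kernels $\Delta_1,\dots,\Delta_D$ an \emph{$\eta$-solution} if
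\begin{equation}
\Big\|\Delta_\mu-v_\mu\,\gamma_1\otimes\gamma_1-\sum_\nu M_{\mu\nu}\K\F\Delta_\nu\Big\|\le\eta\qquad\text{for all }\mu .
\label{eq:block}
\end{equation}
The tolerance $\eta$ will later let us make $g$ smooth and positive and adjust its spectrum.

If $\Gamma_m,\Gamma_m'$ are independent with density $\gamma_m$, then
\begin{equation}
\K^mX(t,s)=\E\,X(t-\Gamma_m,s-\Gamma'_m).
\end{equation}
So $\K^m$ delays a kernel by about $m$ and averages its lag over a range of about $\sqrt m$.

The map $\F$ acts on $2\times2$ covariance matrices. By Gaussian interpolation it is Lipschitz in their entries, with constant $\|\phi'\|_\infty^2+\|\phi\|_\infty\|\phi''\|_\infty\le2$. Its off-diagonal output increases with the input covariance and vanishes when that covariance is zero. Hence $\F$ maps kernels to kernels, and $\|\F X\|\le1$. Since $|\phi(x)-x|\le|x|^3/3$, we also have
\begin{equation}
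\|\F X-X\|\le C\|X\|^2 .
\label{eq:linear}
\end{equation}

\subsection{Three elements}

For a kernel $X$ write $c_X(t,s)=X(t,s)/\sqrt{X(t,t)X(s,s)}$. We use three kinds of nodes, each with an ideal output.

A \emph{line} has finitely many weights $w_m\ge0$ with $\sum w_m\le1$. It maps $X$ to $\sum_m w_m\K^mX$. Feedforward chains are a familiar way to obtain such filters \cite{Goldman}.

A \emph{gate} has a parameter $\lambda\ge1$. It maps $X$ to
\begin{equation}
P_\lambda X=\Psi_\lambda(c_X),\qquad \Psi_\lambda(c)=\frac{c}{\sqrt{c^2+\lambda(1-c^2)}} .
\end{equation}
On $[0,1]$ the function $\Psi_\lambda$ is increasing and $\Psi_\lambda(c)\le c$. Note that $P_1X=c_X$.

A \emph{starter} has a length $m$, a load $b\ge0$ and no input. Its output is $bS_m$, where
\begin{equation}
S_m=\sqrt{4\pi m}\sum_{m/4<j\le m}\gamma_j\otimes\gamma_j .
\end{equation}

The following estimates are proved in Appendix~\ref{app:gamma}. Throughout, $Z$ is a standard normal variable independent of everything else.

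\begin{lemma}\label{lem:gamma}
(a) For $m\ge4$ we have $\|\gamma_m\|_\infty+\|\gamma_m'\|_1\le Cm^{-1/2}$ and $\|\gamma'_m\|_\infty\le C/m$.

(b) For large $m$, $S_m$ is bounded by $C$ and has Lipschitz constant at most $Cm^{-1/2}$. As $m\to\infty$,
\[
S_m(t,s)=\Big(\frac{m^2}{ts}\Big)^{1/4}e^{-(\sqrt t-\sqrt s)^2}+o(1)\quad\text{uniformly for }t,s\in[m/3,\,m-m^{2/3}],
\]
and $S_m(t,s)=o(1)$ uniformly for $t\ge m+m^{2/3}$ and all $s$.

(c) Let $\vartheta$ be uniform on $[1,2]$ or exponential with mean $1$. Let $w_m=\Pr(\lceil T\vartheta\rceil=m)$ and $X=\sum w_m\K^mY$. As $T\to\infty$, uniformly over $t,s$ and kernels $Y$ with a given bound,
\begin{align}
X(t,s)&=\E\,Y\big(t-T\vartheta,\ s-T\vartheta-\sqrt{2\vartheta T}\,Z\big)+o(1),\label{eq:tap}\\
X(t+u,s+u')&=X(t,s)+o(1)\qquad\text{if }u=o(T),\ u-u'=o(\sqrt T).\label{eq:shift}
\end{align}
\end{lemma}

Gates come from long, weakly nonlinear chains. The next proof combines two ideas from the theory of deep networks: at unit gain the variance decays like one over the depth \cite{Hanin}, and many weak nonlinearities compose to a flow on correlations \cite{Zhang,LiNicaRoy}.

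\begin{lemma}\label{lem:gate}
For every $\lambda\ge1$ and $0<\delta<1$ there are $\omega_0,\dots,\omega_r>0$ such that the map $\Pi=\omega_r\F\omega_{r-1}\cdots\F\omega_0$ on $2\times2$ covariance matrices has two properties. Its output variances are always at most $1$. It is within $\delta/2$ of $P_\lambda$ when both input variances lie in $[\delta,1/\delta]$.
\end{lemma}

\begin{proof}
The function $\psi(q)=\E\,\phi(\sqrt qZ)^2$ is increasing, satisfies $\psi(q)<q$ for $q>0$, and has $\psi(\infty)=1$. Near zero, $1/\psi(q)=1/q+2+O(q)$. Its iterates therefore satisfy $2j\psi^{j}(q)\to1$ for every $q\in(0,\infty]$, and $\psi^j(q)\le(1/q+j)^{-1}$ for small $q$.

Let $h_i(q)$, $i$ odd, be the coefficients of $\phi(\sqrt qZ)/\sqrt{\psi(q)}$ in orthonormal Hermite polynomials. From $\phi(x)=x-x^3/3+O(|x|^5)$ we get $h_1>0$, $h_3^2=\frac23q^2+O(q^3)$ and $\sum_{i\ge5}h_i^2=O(q^4)$. An input with variances $q,q'$ and correlation $c$ gives the output correlation $\sum_ih_i(q)h_i(q')c^i=c+O(q^2+q'^2)$.

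Consider first the map $X\mapsto\F^j(\kappa X)/\psi^j(\infty)$. Its output variances are at most $1$. For input variances in $[\delta,1/\delta]$ they tend uniformly to $1$ as $j\to\infty$. The correlation changes by at most $C\sum_{i\ge0}(\delta/\kappa+i)^{-2}=O(\kappa/\delta)$. Taking $\kappa$ small and then $j$ large, this map approximates $P_1$.

The map $X\mapsto\F(qX)/\psi(q)$ keeps variances at most $1$. It preserves unit variances, and there it acts as $c\mapsto c+\frac23q^2(c^3-c)+O(q^3)$. This is an Euler step for $\dot c=c^3-c$, along which $c^{-2}-1$ grows at exponential rate $2$. The flow at time $\frac12\log\lambda$ is thus $\Psi_\lambda$, and a suitable iterate approximates it uniformly when $q$ is small. That iterate is a continuous map, so composing it with a sufficiently accurate approximation of $P_1$ proves the lemma.
\end{proof}

\subsection{Realizing a circuit}

A \emph{circuit} is a finite set of nodes, in which the input of each line or gate is a nonnegative linear combination of node outputs. We call the coefficients wire weights. A \emph{$\delta$-run} assigns an output kernel to each node in such a way that:
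\begin{itemize}
\item the output of each line and starter is within $\delta$ of its ideal value everywhere;
\item the output of each gate is at most $1+\delta$ everywhere, and is within $\delta$ of $P_\lambda X(t,s)$ whenever its input has $X(t,t),X(s,s)\in[\delta,1/\delta]$.
\end{itemize}

\begin{proposition}\label{prop:real}
Fix the nodes of a circuit, its wire weights, its gate parameters, a bound on the loads, and $0<\delta<1$. Assume that every directed cycle contains both a line and a gate. Let $n$ be large enough, and choose any lines and starters that use only indices at least $n$. Then there are a nonnegative matrix $M$, a number $\eta>0$ and initial variances $v_\mu\le\delta$ such that every $\eta$-solution determines a $\delta$-run. Only the $v_\mu$ depend on the loads. Each line has a readout population whose kernel is within $\delta$ of its output. The spectral radius of $M$ is less than $1+\delta$.
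\end{proposition}

\begin{proof}
Each node is a chain of populations, and its output is a nonnegative combination of their kernels $\F\Delta_\mu$. Feeding an input $X$ to a population is therefore achieved by nonnegative entries of $M$.

A gate is the chain $\Delta_1=\omega_0\K X$, $\Delta_{i+1}=\omega_i\K\F\Delta_i$, with output $\omega_r\F\Delta_r$ and the weights of Lemma~\ref{lem:gate}. Since $\|\K X\|\le\|X\|$ and $\psi$ is increasing, the output is at most $1+O(\eta)$ for every input.

A line is the chain $\Delta_1=\kappa\K X$, $\Delta_{m+1}=\K\F\Delta_m$, with output $\kappa^{-1}\sum w_m\F\Delta_m$. A starter is the same chain with $\Delta_1=\kappa b\,\gamma_1\otimes\gamma_1$ and the weights of $S_m$. These numbers $\kappa b$ are the only nonzero initial variances. By Eq.~(\ref{eq:linear}), the outputs converge to their ideal values as $\kappa\to0$ and $\eta/\kappa\to0$, uniformly over bounded inputs and loads. No cycle consists only of lines, so induction along the lines bounds all inputs independently of $n$. Given $n$ and the weights, we choose $\kappa$ and then $\eta\le n^{-1/2}$ so that these errors and the initial variances are at most $n^{-1/2}$.

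It remains to show that the operators $\K$ inside a gate are harmless. Call $X$ \emph{$\sigma$-slow} if
\[
|X(t-u,s-u')-X(t,s)|\le\sigma(1+|u|+|u'|)\quad\text{for all real }t,s,u,u' .
\]
Then $\|\K X-X\|\le3\sigma$, the kernel $\K X$ is $\sigma$-slow, and $\F X$ is $4\sigma$-slow. An error of size $\eta$ adds at most $2\eta$ to $\sigma$. By Lemma~\ref{lem:gamma}(a,b), the outputs of lines and starters are $O(n^{-1/2})$-slow. The gates do not depend on $n$, and no cycle consists only of gates. By induction, each gate output is $O(n^{-1/2})$-slow and within $O(n^{-1/2})$ of $\Pi X$. For large $n$ this gives a $\delta$-run. A population that receives a line's output with weight $1$ serves as its readout, again by slowness.

Finally, suppose $M$ has an eigenvalue $\Lambda$ with $|\Lambda|\ge1+\delta$. Apply the output weights of each node to an eigenvector, obtaining a vector $y$ indexed by the nodes. The chains are feedforward, so $y\neq0$. Along a chain, the eigenvalue equation multiplies the input by $\omega_0\cdots\omega_r\Lambda^{-r}$ for a gate and by $\sum w_m\Lambda^{-m}$ for a line. A starter gives $0$. Thus $y=Hy$, where $H$ has fixed size and bounded entries, and its rows for lines are $O((1+\delta)^{-n})$. With those rows set to zero, $H$ is nilpotent. Hence $\det(I-H)\to1$ as $n\to\infty$, a contradiction.
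\end{proof}

\section{Fluctuations on separated time scales}\label{sec:clock}

\subsection{A self-sustained source}

The network receives no noise, so it must generate its own fluctuations. Our \emph{source} is a gate with parameter $\lambda_0$ and output $O$. Its input is the sum of two terms. One is the output of a line with input $O$ and weights $w_m=1/n$ for $n<m\le2n$. The other is $\delta^{-1/2}$ times the output of a starter of length $4n$ and load $1$.

\begin{lemma}\label{lem:source}
There is an absolute constant $\lambda_0$ with the following property. Let $0<\zeta<10^{-3}$, let $\delta$ be small enough given $\zeta$, and let $n$ be large enough given $\delta$. Then in every $\delta$-run, for all $t,s\ge5n$ and $\tau=(t-s)/\sqrt n$,
\begin{equation}
\tfrac12(1+\lambda_0)^{-1/2}\,\mathbf 1_{|\tau|\le1}\le O(t,s)\le201\,(e^{-|\tau|}+\zeta).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:source}. It rests on the fact that $\Psi_\lambda$ multiplies the tail of a correlation function by about $\lambda^{-1/2}$, but leaves an area of order $\lambda^{-1/2}\log\lambda$ under a smooth peak.

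\subsection{Plateaus}

From now on a large integer $\rho$ controls all scales. We put $\zeta=\rho^{-7}$, take $\delta=\delta(\rho)\le\rho^{-7}$ and $n=n(\rho)$ as in Lemma~\ref{lem:source}, and set
\begin{equation}
T=\rho^{10}n,\qquad t_0=4\rho^{12}n .
\end{equation}
We remain free to increase $n(\rho)$. Limits are taken as $\rho\to\infty$ along any subsequence, with an arbitrary $\delta$-run for each $\rho$. We write $x\ll y$ for $x/y\to0$.

Fix a sequence of base times $t_\rho\ge3\rho^{12}n$. Consider sequences of pairs $u,u'=t_\rho+o(T)$, and let $\tau=|u-u'|/\sqrt n$. We distinguish four classes of pairs:
\[
\text{class 0: }\tau=0,\qquad \text{class 1: }\rho\ll\tau\ll\rho^3,\qquad \text{class 2: }\rho^3\ll\tau\ll\rho^6,\qquad \text{class 3: }\rho^6\ll\tau .
\]
A uniformly bounded sequence of kernels $X$ has \emph{plateaus} $(x_0,x_1,x_2,x_3)$ \emph{up to} $\varepsilon'$ if $\limsup|X(u,u')-x_j|\le\varepsilon'$ for every $j$ and every pair of class $j$. It \emph{carries} the number $y$ if $X(u,u')\to y$ for every pair of class $0$ or $1$. Carrying a number places no condition on longer lags.

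For $i=1,2,3$, take $j=1,3,6$ respectively. Pass $O$ through the line $\K^m$ with $m=\rho^{2j}n$, multiply by $\rho^j$, and apply a gate with $\lambda=1$. Call the output $R_i$.

\begin{lemma}\label{lem:ref}
At every sequence of base times, $R_1,R_2,R_3$ have the following plateaus, up to $0$:
\[
r_1=(1,0,0,0),\qquad r_2=(1,1,0,0),\qquad r_3=(1,1,1,0).
\]
\end{lemma}

\begin{proof}
Let $U$ be the input of the gate, and let $t,s\ge2\rho^{12}n$. By Chebyshev's inequality, $\rho^j\Pr(t-\Gamma_m<5n)\to0$. Also $\rho^j(\zeta+\delta)\to0$. Lemma~\ref{lem:source} then gives
\[
U(t,s)=\rho^j\,\E\,\tilde O(t-\Gamma_m,s-\Gamma_m')+o(1),\qquad \tilde O(u,u')=\min\{O(u,u'),\,201e^{-|u-u'|/\sqrt n}\}.
\]
By Lemma~\ref{lem:gamma}(a), $\rho^j\,\E\,\tilde O(t-\Gamma_m,u')\le C$ for every $u'$. It follows that $U(t,t)\le C+o(1)$ and
\[
|U(t,s)-U(t,t)|\le C|t-s|/\sqrt m+o(1).
\]

With probability at least $3/4$, $\Gamma_m$ lies within $2\sqrt m$ of $m$. Cut this range into $4\rho^j$ intervals of length $\sqrt n$. The Cauchy--Schwarz inequality gives $\Pr(|\Gamma_m-\Gamma'_m|\le\sqrt n)\ge\rho^{-j}/8$, so $U(t,t)$ is bounded away from zero. Therefore $c_U(t,s)\to1$ when $|t-s|\ll\sqrt m$.

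Now let $|t-s|\gg\sqrt m$. The event that $\Gamma_m$ or $\Gamma_m'$ differs from $m$ by more than $|t-s|/3$ contributes at most $Cm/|t-s|^2$ to $U(t,s)$, as one sees by integrating first over the other variable. Its complement contributes at most $201\rho^je^{-|t-s|/(3\sqrt n)}$. Both tend to zero, so $c_U(t,s)\to0$.
\end{proof}

\section{Derivation of the low dimensional dynamics}\label{sec:derivation}

\subsection{Computing with autocorrelations}

Let $B_1=\K^{\rho^4n}$ and $B_2=\K^{\rho^8n}$. A \emph{formula} is an acyclic circuit made of gates and of these two lines. It is fed by $R_1,R_2,R_3$ and by uniformly bounded inputs $X_1,\dots,X_L$, and its output is a nonnegative combination of the available kernels. Its wire weights and gate parameters do not depend on $\rho$.

Fix a compact box $Q\subset(0,\infty)^L$. Consider continuous maps $x:Q\to\R^4$ with $0\le x_j\le x_0$. We call $x$ \emph{computable} if for each $\varepsilon'>0$ there is one formula with this property: whenever the inputs carry $y=(y_1,\dots,y_L)\in Q$ at some sequence of base times, the output has plateaus $x(y)$ up to $\varepsilon'$ there.

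The constants $r_1,r_2,r_3$ are computable, and so are nonnegative combinations and uniform limits of computable maps. If $x$ is computable, then so are
\begin{equation}
B_1x=(x_1,x_1,x_2,x_3),\qquad B_2x=(x_2,x_2,x_2,x_3),\qquad P_\lambda x=\big(\Psi_\lambda(x_j/x_0)\big)_{j},
\label{eq:rules}
\end{equation}
the last provided $x_0>0$ on $Q$.

The rule for $P_\lambda$ follows from uniform continuity. For $B_i$, with probability tending to $1$ both delays are at most $2\rho^8n=o(T)$, and
\[
\rho^{2i-1/2}\le|\Gamma-\Gamma'|/\sqrt n\le\rho^{2i+1/2},
\]
by Chebyshev's inequality and Lemma~\ref{lem:gamma}(a). On this event a pair of class $j$ is moved to a pair of class $\max(i,j)$. The plateau bounds hold uniformly on the event, because they hold along every sequence of pairs. So $B_i$ obeys its rule without increasing the error.

\begin{proposition}\label{prop:compute}
For every continuous $f:Q\to(0,\infty)$, the map $f\,r_3$ is computable.
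\end{proposition}

\begin{proof}
Let $\Sigma$ be the set of positive continuous $f$ for which $fr_3$ is computable. It contains the positive constants and is closed under sums.

\emph{Step 1: changing the time scale.} Let $f$ be a coordinate $y_l$ or a member of $\Sigma$. We claim that $\sqrt f\,r_2$ is computable. In either case we have a kernel $X$ that carries $f(y)$, up to an error that can be made arbitrarily small once the constants $h,K,W>0$ below are fixed. Form
\[
X'=P_1(X+hR_1)+WR_2,\qquad X''=B_1P_\lambda X',\qquad \lambda=\frac{KW}{2h}.
\]
The variance of $X'$ tends to $1+W$, and its correlation on class $1$ tends to
\[
c=1-\frac{h}{(f+h)(1+W)} .
\]
On classes $2$ and $3$ its correlation is asymptotically at most $1/W$, whatever $X$ does there, because a gate's output is at most $1+\delta$. Hence $X''$ has plateaus $\Psi_\lambda(c)\,r_2$ up to $2/W$. As $W\to\infty$,
\[
\Psi_\lambda(c)=\big(1+\lambda(c^{-2}-1)\big)^{-1/2}\longrightarrow\sqrt{\frac{f+h}{f+h+K}}
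\]
uniformly on $Q$. Multiplying by $\sqrt K$, and letting $K\to\infty$ and $h\to0$, proves the claim.

\emph{Step 2: division.} For $f$ as above and $\tilde f\in\Sigma$, Eq.~(\ref{eq:rules}) gives
\[
h^{-1}B_2P_1\big(h\tilde f\,r_3+\sqrt f\,r_2\big)=\frac{\tilde f}{h\tilde f+\sqrt f}\;r_3 .
\]
Letting $h\to0$ shows that $\tilde f/\sqrt f\in\Sigma$. Doing this twice gives $\tilde f/f\in\Sigma$.

\emph{Step 3: density.} Now $\Sigma$ contains $1/y_l$, and hence $y_l$. It is closed under quotients, and hence under products. It therefore contains all positive combinations of monomials in $u_l=y_l/(1+y_l)$ and $1-u_l=1/(1+y_l)$. Write a given $f$ in the variables $u_l$ and extend it to a positive continuous function on $[0,1]^L$. Its Bernstein polynomials are such combinations, and they converge uniformly to it.
\end{proof}

\subsection{Finite number of partitions}

We now close the loop. Choose $0<\alpha<\beta$ so that $\Omega$ lies in the interior of $[\alpha,\beta]^d$. Multiplying $V$ by a positive constant only changes $T$ and the accuracy required. We may therefore assume that $f(a)=a+V(a)$ maps $\Omega$ into $[\alpha,\beta]^d$. Extend it to a continuous map $f:\R^d\to[\alpha,\beta]^d$.

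For $q\in[0,2\beta]^d$ and $b\in[0,\beta]^d$ let
\begin{equation}
F_k(q,b)=b_k+(1-b_k/\alpha)_+\,f_k(q)\in[\alpha,\beta].
\end{equation}
Thus $F(q,0)=f(q)$, while $F(q,p)=p$ for $p\in\Omega$. The variable $b$ will set the initial state.

The full circuit contains the source and the nodes producing $R_1,R_2,R_3$. For each $k\le d$ it also contains the following.
\begin{itemize}
\item A starter of length $t_0$ and load $p_k$, with output $S^{(k)}$.
\item A line with input $Y_k$ and output $A_k$. Its weights are those of Lemma~\ref{lem:gamma}(c) for exponential $\vartheta$, restricted to $n\le m\le T^2$. The omitted weight is $o(1)$.
\item A formula with the $2d$ inputs $A_l+R_2$ and $S^{(l)}+R_2$, and output $Y_k$.
\end{itemize}
To specify the formula, fix $\varepsilon'>0$ and write the numbers carried by its inputs as $1+q_l$ and $1+b_l$. By Proposition~\ref{prop:compute} we can arrange that $Y_k$ has plateaus
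\begin{equation}
2\beta\,P_1\Big(\frac{F_k}{2\beta-F_k}\,r_3+r_2\Big)=(2\beta,\,2\beta,\,F_k(q,b),\,0)
\label{eq:Y}
\end{equation}
up to $\varepsilon'$, and that $Y_k$ is $2\beta$ times the output of a gate. The latter property gives $\|A_k\|\le2\beta+o(1)$ unconditionally, so all limit values of $A_k$ lie in the domain of $F$.

Every cycle contains a line and a gate. We take $n(\rho)$ large enough for Proposition~\ref{prop:real} to apply.

For a $\delta$-run with loads $p\in\Omega$, define
\begin{equation}
q_k(\theta)=A_k(t_0+T\theta,t_0+T\theta),\qquad
a(\theta)=e^{-\theta}p+\int_0^\theta e^{-\vartheta}f(q(\theta-\vartheta))\,d\vartheta .
\label{eq:a}
\end{equation}

\begin{lemma}\label{lem:loop}
For large $\rho$, every $p\in\Omega$, every $\delta$-run and every $\theta\ge0$, with $t=t_0+T\theta$,
\[
|q_k(\theta)-a_k(\theta)|\le2\varepsilon',\qquad A_k(t,t+\tau)\le2\varepsilon'\quad\text{for }\rho^7\sqrt n\le\tau\le\rho^8\sqrt n .
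\]
\end{lemma}

\begin{proof}
It suffices to bound the upper limits by $\varepsilon'$ along arbitrary sequences of runs, loads, times $\theta$ and lags $\tau$. We may assume that $\theta\to\theta_*\in[0,\infty]$. By Eq.~(\ref{eq:tap}),
\begin{equation}
q_k(\theta)=\E\,Y_k\big(t-T\vartheta,\ t-T\vartheta-\sqrt{2\vartheta T}Z\big)+o(1).
\label{eq:loop}
\end{equation}

Fix $\vartheta>0$ with $\vartheta\ne\theta_*$, fix $Z\neq0$, and use $t-T\vartheta$ as base time. Consider any subsequence along which $p$ and $q(\theta-\vartheta)$ converge. Lags of class $1$ are $o(\sqrt T)$, so by Eq.~(\ref{eq:shift}) the kernel $A_l$ carries $\lim q_l(\theta-\vartheta)$. Since $t_0^{2/3}\ll T\ll t_0$, Lemma~\ref{lem:gamma}(b) shows that $S^{(l)}$ carries $0$ if $\vartheta<\theta_*$, and carries $\lim p_l$ if $\vartheta>\theta_*$.

The pair in Eq.~(\ref{eq:loop}) has class $2$, because $\sqrt T=\rho^5\sqrt n$. By Eq.~(\ref{eq:Y}), the integrand is asymptotically within $\varepsilon'$ of
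\[
f_k(q(\theta-\vartheta))\,\mathbf 1_{\vartheta<\theta}+p_k\mathbf 1_{\vartheta\ge\theta}.
\]
By compactness this holds along the whole sequence. The expectation of the last expression is $a_k(\theta)$. Fatou's lemma for upper limits of bounded functions gives the first bound.

For $A_k(t,t+\tau)$ the same argument applies. The pair now has class $3$, where the plateau in Eq.~(\ref{eq:Y}) is zero.
\end{proof}

The curve $a$ is $C^1$ and stays in $[\alpha,\beta]^d$ by convexity. It satisfies $a(0)=p$ and $a'=-a+f(q)$. Since $f$ is uniformly continuous on bounded sets, Lemma~\ref{lem:loop} gives Eq.~(\ref{eq:t1}) when $\varepsilon'$ is small. We also take $\varepsilon'\le\varepsilon/8$.

Now fix a large $\rho$ and put $\ell=\rho^7\sqrt n$, so that $\ell/\varepsilon\le\rho^8\sqrt n$ and $\ell\le\varepsilon^2T$. Proposition~\ref{prop:real} provides a $D\times D$ matrix $M$ of spectral radius below $1+\varepsilon$, a tolerance $\eta$, and initial variances $v^p_\mu\le\varepsilon$. In every $\eta$-solution, the readout of $A_k$ has variance within $\varepsilon/2$ of $a_k(\theta)$ at time $t_0+T\theta$. Its autocorrelation at the lags of Eq.~(\ref{eq:t3}) is at most $\varepsilon/2$.

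\subsection{The continuous case}

We first adjust the spectrum. Let $U$ be the $D\times D$ matrix of ones, and let $M'=M+hU$ with $h>0$ small. For condition (B) take $\tilde M=M'$, whose spectral radius is still below $1+\varepsilon$.

For condition (A), give each population a twin. Choose $K$ larger than $1$ and than all entries of $M'$, and set
\begin{equation}
\tilde M=\begin{pmatrix}M'&h(KU-M')\\ M'/h&KU-M'\end{pmatrix}
=\begin{pmatrix}I\\ I/h\end{pmatrix}\begin{pmatrix}M'&\ h(KU-M')\end{pmatrix}.
\end{equation}
The product of the two factors in the opposite order is $KU$. So the only nonzero eigenvalue of $\tilde M$ is $KD>1$, and it is simple.

In both cases $\tilde M$ is strictly positive. We fix $h$ so small that each of its first $D$ rows is within $\eta/2$, in $\ell^1$, of the corresponding row of $M$ padded with zeros. Since $\|\F\Delta\|\le1$, the twins have almost no effect on the original populations, however strongly they are driven.

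Next let $\sigma>0$ be small. Assign disjoint closed intervals $E_\mu\subset[0,1]$ of positive length to the populations of $\tilde M$. Place the interval of the readout of $A_k$ inside $I_k$, and let these $d$ intervals have total length at least $1-\sigma$. Choose a smooth partition of unity $\chi_\mu\ge0$ with $\chi_\mu=1$ on $E_\mu$. Choose smooth, strictly positive probability densities $\pi_\nu$ with mass at least $1-\sigma$ on $E_\nu$.

The matrix $H_{\nu\mu}=\int\pi_\nu\chi_\mu$ tends to the identity as $\sigma\to0$. Hence $\hat M=\tilde MH^{-1}$ tends to $\tilde M$, and is strictly positive for small $\sigma$. Define
\begin{equation}
g^2(z,z')=\sum_{\mu,\nu}\chi_\mu(z)\hat M_{\mu\nu}\pi_\nu(z'),\qquad v_p=\sum_{\mu\le D}v_\mu^p\chi_\mu .
\end{equation}
Then $g$ is smooth and strictly positive. The nonzero eigenvalues of $G$, with multiplicities, are those of $\hat MH=\tilde M$. This gives (A) or (B).

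Let $\Delta$ solve Eq.~(\ref{eq:mf}) with $\sup|v-v_p|\le\eta_0$. On $E_\mu$ the integral in that equation does not depend on $z$, so the kernels $\Delta_z$ with $z\in E_\mu$ differ by at most $2\eta_0$. Pick $z_\mu\in E_\mu$. Then
\[
\Big\|\int\pi_\nu(z')\K\F\Delta_{z'}\,dz'-\K\F\Delta_{z_\nu}\Big\|\le\sigma+4\eta_0 .
\]
For small $\sigma$ and $\eta_0$, the kernels $(\Delta_{z_\mu})_{\mu\le D}$ therefore form an $\eta$-solution for $M$. The bounds of the preceding subsection hold on the readout intervals, with an extra error $2\eta_0$.

All the kernels $\Delta_z$ are bounded by $\sup v$ plus the largest row sum of $\hat M$, and this bound is uniform as $\sigma\to0$. So the rest of $[0,1]$ contributes $O(\sqrt\sigma)$ to the norms in Eqs.~(\ref{eq:t2}) and (\ref{eq:t3}). This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Examples}\label{sec:examples}

All statements in this section concern Eq.~(\ref{eq:mf}) with a smooth, strictly positive $g$. Open sets of initial variances are nonempty and open in the supremum norm.

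\subsection{Coexisting states and oscillations}

\begin{corollary}\label{cor:states}
Each of the following occurs for some $g$ satisfying (A), and for some $g$ satisfying (B).

(a) For any given $d$, there are $d$ open sets of initial variances whose variance profiles stay, for all $t\ge t_0$, in $d$ pairwise disjoint closed balls of $L^2$.

(b) There is an open set of initial variances whose variance profiles oscillate forever, and have no limit as $t\to\infty$.
\end{corollary}

\begin{proof}
(a) Let $p^{(j)}$ be the $j$th unit vector of $\R^d$ plus $2h(1,\dots,1)$, with $h$ small. Let $\Omega$ be the union of the closed balls of radius $h$ about these points, and let $V(a)=p^{(j)}-a$ on the $j$th ball. Apply Theorem~\ref{thm:main} with $\varepsilon<h$. By Eq.~(\ref{eq:t1}), a curve that starts at $p^{(j)}$ stays within $\varepsilon$ of it. By Eq.~(\ref{eq:t2}), the profile stays within $4h$ of $\mathbf 1_{I_j}$.

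(b) Let $d=2$, and use polar coordinates $(r,\varphi)$ about the point $(4,4)$. On the annulus $1\le r\le3$ take the field $r'=2-r$, $\varphi'=1$. For small $\varepsilon$, a curve that starts at $r=2$ keeps $|r-2|\le\varepsilon$ and $\varphi'\ge1/2$. It winds around forever, and the profile follows it.
\end{proof}

In the same way, one can take the Lorenz field translated into $(0,\infty)^3$, with $\Omega$ a trapping ellipsoid. By Gr\"onwall's inequality, for small $\varepsilon$ the variances then stay close to a Lorenz orbit on every time window of a prescribed length in $\theta$.

\subsection{A network with one active mode}

In \cite{ARVS}, an eigenvector of $G$ is called active if its eigenvalue has real part above $1$. The time averaged autocorrelations are predicted to lie, at every lag, in the span of the active eigenvectors. At lag zero, these autocorrelations are the time average of the variance profile.

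\begin{corollary}
For every $\varepsilon_0>0$ there are a gain function satisfying (A) and an open set of initial variances with the following property. At every time $t\ge t_0$, the projection of the variance profile on the only active eigenvector accounts for less than a fraction $\varepsilon_0$ of its squared norm. The same holds for its average over any time interval after $t_0$.
\end{corollary}

\begin{proof}
Use the construction of Corollary~\ref{cor:states}(a) with $d>2/\varepsilon_0$. Let $u$ be the normalized active eigenvector. The functions $\sqrt d\,\mathbf 1_{I_j}$ are orthonormal, so Bessel's inequality gives a $j$ with $\langle u,\sqrt d\,\mathbf 1_{I_j}\rangle^2\le1/d$. In the $j$th state, the profile and all its time averages are within $4h$ of $\mathbf 1_{I_j}$. The fraction in question is therefore at most
\[
\Big(\frac{d^{-1/2}+4h\sqrt d}{1-4h\sqrt d}\Big)^2,
\]
which is less than $\varepsilon_0$ for small $h$.
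\end{proof}

\section{Discussion and conclusions}

We have shown that the variances of independent, zero-mean connections can encode an arbitrary low dimensional vector field. The state is stored in the amplitudes of fluctuations, and the mean-field process of every neuron has mean zero throughout. This distinguishes the result from the universality of low-rank networks \cite{Beiran}, where the state is a coherent pattern of activity.

The leak is essential to the mechanism. In the discrete time network $x(t+1)=J\phi(x(t))$, the mean-field variances obey the closed recursion $q\mapsto M\psi(q)$. This map is monotone and $\psi(q)/q$ is strictly decreasing, so it has at most one positive fixed point. In continuous time, the variance passed on by a neuron depends on its correlation time, and Proposition~\ref{prop:compute} exploits that dependence.

The result has limits. The limit $N\to\infty$ comes first. By Eq.~(\ref{eq:lln}) large networks follow the mean-field solution at any fixed times, but we do not estimate how long a network of given size does so. The initial variances form open sets chosen by the construction, and we make no claim about other initial conditions. We prove the decorrelation in Eq.~(\ref{eq:t3}), but not the positivity of a Lyapunov exponent. Conditions (A) and (B) are obtained by different gain functions. Finally, the number of cell types and the range of the gains are enormous.

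For this last reason there is no conflict with the simulations of \cite{ASS,ARVS}, where the active eigenvectors describe particular, mildly structured networks well. Theorem~\ref{thm:main} shows that such agreement cannot follow from the smoothness and positivity of $g$ and the spectrum of $G$ alone. It remains open which further conditions on $g$ guarantee it, and how few cell types suffice for coexisting states or oscillations.

\appendix

\section{The limit $N\to\infty$}\label{app:limit}

Let two families of kernels differ by at most $e(t)$ on $[0,t]^2$. Since $\F$ is Lipschitz, their images under the right side of Eq.~(\ref{eq:mf}) differ there by at most $C\int_0^te(u)\,du$. Picard iteration gives a unique solution, which is continuous in $z$.

To prove Eq.~(\ref{eq:lln}), fix a finite time interval. Lata\l a's inequality \cite{Latala} states that a matrix with independent centered entries satisfies
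\[
\E\|J\|\le C\Big[\max_i\Big(\sum_j\E J_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E J_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E J_{ij}^4\Big)^{1/4}\Big].
\]
So the operator norm $\|J\|$ is bounded in probability. All estimates below are uniform in $i\ne j$.

Let $h$ be a continuous path in $[-1,1]^2$. Let $x^h$ solve Eq.~(\ref{eq:net}) for the neurons other than $i,j$, with $(\phi(x_i),\phi(x_j))$ replaced by $h$. It is independent of rows $i,j$ of $J$ and of $x_i(0),x_j(0)$. Gr\"onwall's inequality gives
\[
\sup_t|x^h(t)-x^{\tilde h}(t)|\le C\|h-\tilde h\|_\infty
\]
in the Euclidean norm, where $C$ depends only on the time interval and the operator norm of the remaining rows. Put
\[
b_i=\sum_{k\ne i,j}J_{ik}\phi(x_k^0),\qquad e_i^h=\sum_{k\ne i,j}J_{ik}\big[\phi(x^h_k)-\phi(x_k^0)\big].
\]
Then $\E\,b_i(t)^4\le C$. For fixed $h$, given the remaining rows and $x(0)$, the variable $e_i^h(t)$ is centered with variance $O(1/N)$. So $e_i^h\to0$ in $L^2(dt)$ in probability. Moreover $e_i^0=0$, and $h\mapsto e_i^h$ is Lipschitz for the supremum norm, with a constant controlled by $\|J\|$.

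For the true path $h^*=(\phi(x_i),\phi(x_j))$ we have
\[
\dot x_i=-x_i+b_i+e_i^{h^*}+J_{ii}h_1^*+J_{ij}h_2^*,
\]
and similarly for $j$. Hence $h^*$ is bounded in $H^1(dt)$ in probability. With probability close to $1$ it lies in a fixed compact set of continuous paths. Covering that set by a finite net shows that $e_i^{h^*}\to0$ in $L^2(dt)$ in probability. Thus
\[
x_i(t)=e^{-t}x_i(0)+\int_0^te^{-(t-u)}b_i(u)\,du+o(1)\quad\text{in probability.}
\]

Given $x^0$, the leading terms for $i$ and $j$ are independent. By the Lindeberg central limit theorem they are asymptotically Gaussian. Replacing $x^0$ by $x$ changes their covariances by $O(N^{-1/2})$ in probability. So the covariance for $i$ is asymptotically
\[
\hat\Delta_i=v(z_i)\,\gamma_1\otimes\gamma_1+\frac1N\sum_kg^2(z_i,z_k)\,\K\big[\phi(x_k)\otimes\phi(x_k)\big].
\]
It follows that the bounded variables $y_i=\phi(x_i(t))\phi(x_i(s))-\F\hat\Delta_i(t,s)$ satisfy $\E\,y_iy_j\to0$. We may therefore replace $\phi(x_k)\otimes\phi(x_k)$ by $\F\hat\Delta_k$ in the last display, with an error that tends to zero in $L^1$. By dominated convergence under $\K$, the error is uniform in $t,s$.

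Comparison with a Riemann sum for Eq.~(\ref{eq:mf}), and Gr\"onwall's inequality, now give
\[
\max_i\sup_{t,s}\E|\hat\Delta_i(t,s)-\Delta_{z_i}(t,s)|\to0 .
\]
So distinct neurons are asymptotically independent Gaussians with covariances $\Delta_{z_i}$. On any event where $\|J\|$ is bounded by a constant, $e_i^{h^*}$ is bounded and $x_i(t)$ has bounded fourth moment. Truncation and Chebyshev's inequality yield Eq.~(\ref{eq:lln}).

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

(a) Stirling's formula bounds $\|\gamma_m\|_\infty$, and unimodality gives $\|\gamma_m'\|_1=2\|\gamma_m\|_\infty$ for $m\ge2$. For the last bound write $\gamma_m'=\gamma_j'*\gamma_{m-j}$ with $j=\lfloor m/2\rfloor$.

(b) For $t\ge0$, the numbers $\gamma_j(t)$ are the probabilities that a Poisson variable of mean $t$ equals $j-1$. In particular $\sum_j\gamma_j(t)=1$, and the first two bounds follow from (a). If $t\ge m+m^{2/3}$, Chebyshev's inequality gives $S_m(t,s)\le C\sum_{j\le m}\gamma_j(t)=o(1)$.

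For the remaining statement put $r=\sqrt{ts}$. We have
\[
\gamma_j(t)\gamma_j(s)=e^{-(\sqrt t-\sqrt s)^2}\gamma_j(r)^2,\qquad \sum_{j\ge1}\gamma_j(r)^2=e^{-2r}I_0(2r)\sim(4\pi r)^{-1/2},
\]
where $I_0$ is the modified Bessel function. Since $\max_j\gamma_j(r)\le Cr^{-1/2}$, Chebyshev's inequality shows that the indices outside $(m/4,m]$ contribute $o(m^{-1/2})$ to this sum.

(c) Let $m=\lceil T\vartheta\rceil$. We claim that, in total variation,
\[
\big(\Gamma_m/T,\ (\Gamma_m'-\Gamma_m)/\sqrt T\big)\longrightarrow(\vartheta,\sqrt{2\vartheta}\,Z).
\]
Given $\vartheta$, Stirling's formula and Scheff\'e's lemma show that $(\Gamma_m-T\vartheta)/\sqrt{T\vartheta}$ converges in total variation to a standard normal. So the pair is within $o(1)$ in total variation of
\[
\big(\vartheta+\sqrt{\vartheta/T}\,Z_1,\ \sqrt\vartheta\,(Z_2-Z_1)\big),
\]
with $Z_1,Z_2$ independent standard normals. For fixed $Z_1$, this is the image of $(\vartheta,Z_2)$ under maps that converge in $C^1$ to a diffeomorphism, on compact subsets of $(0,\infty)\times\R$. The claim follows by a change of variables and integration over $Z_1$.

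The claim gives Eq.~(\ref{eq:tap}). The limit law has a density, and translation is continuous in $L^1$, which gives Eq.~(\ref{eq:shift}).

\section{Proof of Lemma~\ref{lem:source}}\label{app:source}

Fix $\lambda=\lambda_0$ with $\log\lambda\ge240000$, and put
\[
q_*=\frac{\log\lambda}{8\sqrt\lambda},\qquad h(\tau)=e^{-|\tau|}+\zeta .
\]
In this appendix, $o(1)$ denotes errors that tend to zero as $\delta\to0$ with $n$ large enough given $\delta$. They are uniform in the times, in the run and in the stage of the induction below.

Let $X$ be the input of the gate and $c=c_X$. We always have $X\le C\delta^{-1/2}\le1/\delta$. We exclude the times at which the starter switches off, by setting
\[
\T_1=[4n/3,\ 4n-(4n)^{2/3}],\qquad \T_2=[4n+(4n)^{2/3},\infty),\qquad\T=\T_1\cup\T_2 .
\]
On $\T_1$ the starter dominates. By Lemma~\ref{lem:gamma}(b), for $t,s\in\T_1$ and $\tau=(t-s)/\sqrt n$,
\begin{equation}
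X(t,t)\ge\tfrac12\delta^{-1/2},\qquad c(t,s)=e^{-(\sqrt t-\sqrt s)^2}+o(1),\qquad\frac{\tau^2}{16}\le(\sqrt t-\sqrt s)^2\le\frac{\tau^2}4 .
\label{eq:early}
\end{equation}
For $t\in\T_2$ the starter contributes $o(1)$. Let $\mathcal N_\vartheta$ be the centered normal density of variance $2\vartheta$. Then Eq.~(\ref{eq:tap}) gives, for all $\tau$,
\begin{equation}
X(t,t-\sqrt n\tau)=D_t(\tau)+o(1),\qquad
D_t(\tau)=\int_1^2\!\!\int_\R\mathcal N_\vartheta(\sigma-\tau)\,O(t-n\vartheta,\,t-n\vartheta-\sqrt n\sigma)\,d\sigma\,d\vartheta .
\label{eq:D}
\end{equation}

We prove by induction that, for every $t_*\ge4n$,
\begin{equation}
X(t,t)\ge q_*,\qquad c(t,s)\le200\,h\big((t-s)/\sqrt n\big)\qquad\text{for }t,s\in\T\cap[0,t_*].
\label{eq:ind}
\end{equation}
For $t_*=4n$ this follows from Eq.~(\ref{eq:early}), since $e^{-\tau^2/16}\le e^4e^{-|\tau|}$. Assume it for $t_*$. Call $u$ \emph{interior} if $[u-50\sqrt n,u+50\sqrt n]\subset\T\cap[0,t_*]$. By Eqs.~(\ref{eq:shift}) and (\ref{eq:early}), a common shift of both arguments within this interval changes $c$ by $o(1)$.

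\subsubsection*{The peak.}
For interior $u$ and $|\sigma|\le1$ we claim that $c(u,u-\sqrt n\sigma)\ge e^{-\sigma^2/4}-o(1)$. On $\T_1$ this is Eq.~(\ref{eq:early}). On $\T_2$, symmetry and Eq.~(\ref{eq:shift}) give $D_u(\sigma)=D_u(-\sigma)+o(1)$. The claim then follows from $O\ge0$ and
\[
\tfrac12\big[\mathcal N_\vartheta(x-\sigma)+\mathcal N_\vartheta(x+\sigma)\big]\ge e^{-\sigma^2/4}\mathcal N_\vartheta(x).
\]
Since $e^{\sigma^2/2}-1\le\sigma^2$, we obtain
\begin{equation}
O(u,u-\sqrt n\sigma)\ge(1+\lambda\sigma^2)^{-1/2}-o(1),\qquad|\sigma|\le1 .
\label{eq:peak}
\end{equation}

\subsubsection*{The tail.}
Let $u$ be interior, $|\sigma|\ge1$ and $u'=u-\sqrt n\sigma\in\T\cap[0,t_*]$. If $|\sigma|\ge7$, then $c(u,u')\le1/2$ by Eq.~(\ref{eq:ind}). If $|\sigma|\le7$, we use that $\sqrt{1-c}$ satisfies the triangle inequality, because $c$ is positive semidefinite. Seven equal steps give
\[
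\tfrac12\le1-c(u,u-7\sqrt n\sigma)\le49\,(1-c(u,u'))+o(1).
\]
In both cases $c(u,u')\le0.99$, and in that range $\Psi_\lambda(c)\le10c/\sqrt\lambda$. Hence
\begin{equation}
O(u,u')\le2000\,\lambda^{-1/2}h(\sigma)+\delta .
\label{eq:tail}
\end{equation}

\subsubsection*{The induction step.}
Let $t,s\in\T_2$ be at most $t_*+n/2$, and let $\tau=(t-s)/\sqrt n$. In Eq.~(\ref{eq:D}), outside a set of $(\vartheta,\sigma)$ of weight $o(1)$, the first argument of $O$ is interior and the second lies in $\T\cap[0,t_*]$. Since $\mathcal N_\vartheta\ge1/7$ on $[-1,1]$, Eq.~(\ref{eq:peak}) gives
\[
X(t,t)\ge\frac17\int_{-1}^1\frac{d\sigma}{\sqrt{1+\lambda\sigma^2}}-o(1)\ge\frac{\log\lambda}{7\sqrt\lambda}-o(1)\ge q_* .
\]

Next split $D_t(\tau)$ at $|\sigma|=1$. For $|\sigma|\le1$,
\[
\mathcal N_\vartheta(\sigma-\tau)/\mathcal N_\vartheta(\sigma)\le e^{|\tau|/2-\tau^2/8}\le100e^{-|\tau|},
\]
so this part is at most $100e^{-|\tau|}D_t(0)$. For the other part use Eq.~(\ref{eq:tail}), together with
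\[
\E\,h(\tau+\sqrt{2\vartheta}Z)\le h(\tau)\,\E\,e^{2|Z|}\le15\,h(\tau).
\]
That part is at most $30000\lambda^{-1/2}h(\tau)+o(1)\le q_*h(\tau)+o(1)$. Therefore
\[
c(t,s)\le100e^{-|\tau|}\sqrt{X(t,t)/X(s,s)}+h(\tau)+o(1).
\]
If $|t-s|\le n^{2/3}$, the ratio of variances is $1+o(1)$ by Eq.~(\ref{eq:shift}). Otherwise it is at most $2/q_*$, and $e^{-|\tau|}=o(1)$. In both cases $c(t,s)\le101h(\tau)+o(1)\le200h(\tau)$, because $h\ge\zeta$.

Finally, if $t\in\T_2\cap[0,t_*+n/2]$ and $s\in\T_1$, then $X(t,s)\le2$, $X(t,t)\ge q_*$ and $X(s,s)\ge\delta^{-1/2}/2$. So $c(t,s)=o(1)\le\zeta$.

This proves Eq.~(\ref{eq:ind}) for $t_*+n/2$, and hence for all times. The upper bound of the lemma follows from $O\le c+\delta$, and the lower bound from Eq.~(\ref{eq:peak}).

\end{document}
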